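\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\boldsymbol R}
\newcommand{\CCT}{\mathrm{CCT}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf The Cost of Calibrating Combination Tests under Arbitrary Gaussian Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calibrating a combination of dependent $p$-values by resampling takes about $1/\alpha$ draws at level $\alpha$. We study when this cost can be avoided for $m$ two-sided $p$-values from jointly normal statistics with a known, arbitrary correlation matrix. We show that (i) the exact tail probability of the Cauchy combination test can be estimated to a fixed relative error from $O(\log^3m)$ draws, uniformly in the level, the weights and the correlations; (ii) unless $\mathrm{NP}\subseteq\mathrm{BPP}$, among sums of a computable monotone transformation of the $p$-values with at most polylogarithmic growth, the chi-square test is the only nontrivial one that can be calibrated in time polynomial in $m$ and $\log(1/\alpha)$, and the Berk--Jones test cannot be so calibrated; and (iii) under the Gap Exponential Time Hypothesis, the tests of Fisher, Pearson, Stouffer and Edgington require time $\alpha^{-c}$ in the worst case, for some $c>0$. For these four tests we also prove, with no complexity assumption, that two correlation matrices can share their eigenvalues and give the same first $cm$ null moments, yet give exponentially different tail probabilities.
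\end{abstract}

\section{Introduction}

A global test built from $p$-values $p_1,\dots,p_m$ can be used only if its null distribution is available. For the conventional combinations of Fisher, Pearson, Stouffer and Edgington, this is elementary under independence. For correlated normal statistics, Brown (1975) approximated Fisher's statistic by matching two moments, and refinements have followed (Kost and McDermott, 2002; Zhang and Wu, 2020). These methods carry no guarantee of relative accuracy at small levels. The same difficulty arises for tests aimed at sparse signals, such as the minimum $p$-value test (MINP), the Berk--Jones test (BJ; Berk and Jones, 1979), higher criticism (HC; Donoho and Jin, 2004) and generalized higher criticism (GHC; Barnett et al., 2017). Resampling always works, but it needs about $1/\alpha$ draws to resolve a probability of size $\alpha$.

Liu and Xie (2020) introduced the Cauchy combination test,
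\[
\CCT=\sum_{i=1}^m\omega_i\tan\{(0.5-p_i)\pi\},\qquad \omega_i>0,\quad\sum_{i=1}^m\omega_i=1,
\]
whose null tail is asymptotically standard Cauchy. Long et al.\ (2023) studied this approximation under conditions on pairs of $p$-values and for spiked correlation models. They motivated the CCT by the absence of formulas for its competitors and by the cost of resampling. Later work has clarified when the approximation holds (Gui et al., 2023; Chakraborty et al., 2025). Ota (2026) showed that, for one-sided $p$-values, it can fail at a fixed level as $m$ grows.

This leaves open whether the computational advantage of the CCT is intrinsic. It might disappear once the exact tail probability is required, or a better algorithm might be found for the conventional tests. We show that, for two-sided normal $p$-values with known correlation, neither happens in the worst case. The exact tail of the CCT can be estimated from polylogarithmically many draws. Under standard complexity assumptions, the four conventional tests need a power of $1/\alpha$, and the chi-square test is the only tractable member of a large class of light-tailed combinations.

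Our samplers build on the method for unions of events of Karp and Luby (1983), analyzed for normal vectors by Owen et al.\ (2019). That method handles the MINP with $O(m)$ draws. Related estimators exist for sums and integrals of lognormal variables, with guarantees for a fixed covariance as the threshold grows (Asmussen et al., 2011; Liu and Xu, 2014). Our bound for the CCT is uniform over all correlation matrices. On the negative side, the closest results concern the hardness of $2\to q$ matrix norms (Barak et al., 2012; Bri\"et et al., 2017). These norms govern the extreme tail of $\sum_i|Z_i|^q$ for a normal vector $Z$. That connection relies on homogeneity, and it says nothing about Fisher's statistic, whose leading term is the easy case $q=2$. We know of no earlier lower bound on the cost of calibrating Fisher's test or BJ.

Section 2 states the results, and Section 3 discusses their scope. The proofs are collected in the Supplementary Materials.

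\section{Main Results}

Under the global null hypothesis, let $Z=(Z_1,\dots,Z_m)^\top\sim N_m(0,\R)$, where $\R=(\rho_{ij})$ is a known, possibly singular, correlation matrix. Let $p_i=p(Z_i)$, where $p(z)=2\bar\Phi(|z|)$ and $\bar\Phi=1-\Phi$. For a statistic $T$, write
\[
Q(t)=P(T>t).
\]
The letters $C$ and $c$ denote positive constants that may change from line to line. For divergent $m$, Liu and Xie (2020) assumed pairwise normality together with
\begin{enumerate}
\item[(C)] $\lambda_{\max}(\R)\le C_0$ and $\max_{i\ne j}|\rho_{ij}|\le\rho_{\max}<1$, for constants $C_0$ and $\rho_{\max}$.
\end{enumerate}
Our upper bounds do not need (C), and some of our lower bounds hold even under (C).

\subsection{Exact tail probability of the CCT}

Put $\ell=\log(2em)$. If $t\le\ell$, draw $Z$ from the null distribution and let $W=\ind\{\CCT>t\}$. If $t>\ell$, define
\[
k_i(p)=\min(\omega_i/p,\ \pi t)\,\ind\{p\le 2/(\pi t)\},\qquad
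b_i=\int_0^1k_i(p)\,dp=\omega_i\log(2e/\omega_i),
\]
and proceed as follows.

1) Choose an index $i$ with probability proportional to $b_i$.

2) Draw $u$ from the density $k_i/b_i$, and let $z=\pm\bar\Phi^{-1}(u/2)$ with a random sign.

3) Draw $Z'\sim N_m(0,\R)$, and set $Z_j=Z'_j+\rho_{ij}(z-Z'_i)$ for all $j$.

4) Return $W=\ind\{\CCT>t\}\sum_jb_j\big/\sum_jk_j(p_j)$.

\noindent Each draw uses one normal vector and $O(m)$ further operations.

\begin{theorem}\label{th1}
There is an absolute constant $C$ such that, for all $m$, $\R$, weights and $t$,
\[
EW=P(\CCT>t)\qquad\text{and}\qquad0\le W\le C\ell^3\,P(\CCT>t).
\]
If $t\ge\ell^{5/2}$, then $\ell^3$ can be replaced by $\ell^{3/2}$. For $\epsilon,\delta\in(0,1)$, the mean of $C\ell^3\epsilon^{-2}\log(2/\delta)$ independent draws has relative error at most $\epsilon$ with probability at least $1-\delta$.
\end{theorem}

No relation between $m$ and $t$ is assumed, so the theorem also applies where the Cauchy approximation is inaccurate.

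\subsection{Other tests that are easy to calibrate}

For a fixed nonincreasing $h:(0,1)\to\mathbb R$, define
\[
T_h=\frac1m\sum_{i=1}^mh(p_i)=\frac1m\sum_{i=1}^m\psi(Z_i),\qquad\psi(z)=h\{p(z)\}.
\]
Constants in statements about $T_h$ may depend on $h$. Let $U$ be uniform on $(0,1)$ and $\bar F(x)=P\{h(U)>x\}$. The next assumption covers the Pareto, Cauchy, L\'evy and Student transformations.
\begin{enumerate}
\item[(E1)] For $x\ge1$, $0<\bar F(x)\le C\bar F(2x)$ and $P\{h(U)<-x\}\le Cx^{-c}$.
\end{enumerate}
We represent the MINP by $\max_i|Z_i|$. In terms of the ordered $p$-values, HC and GHC equal $\max_k\{k-mp_{(k)}\}/\sigma(p_{(k)})$. Here $\sigma^2(u)=mu(1-u)$ for HC, and $\sigma^2(u)$ is the null variance of $\#\{i:p_i\le u\}$ for GHC.

Call a test \emph{tractable} if a randomized algorithm, given rational $\R$, $t$ and $\alpha,\epsilon\in(0,1)$, returns $\widehat Q$ with
\[
P\big[|\widehat Q-Q(t)|\le\epsilon\max\{Q(t),\alpha\}\big]\ge3/4
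\]
in time polynomial in the input length, $1/\epsilon$ and $\log(1/\alpha)$.

\begin{theorem}\label{th2}
(i) Let $T$ be the MINP, HC, GHC, or $T_h$ under (E1). For all $\R$ and $t$, there is an unbiased estimator $W$ of $Q(t)$ with $0\le W\le Cm^CQ(t)$. It uses one normal vector and one evaluation of $T$.

(ii) If $\psi(z)=a+bz^2$, then $T_h$ is tractable.
\end{theorem}

Part (i) is an application of the sampler for unions. Part (ii) is the chi-square test, for which numerical methods are classical (Imhof, 1961). Both are included to complete the comparison.

\subsection{Light-tailed combinations and the Berk--Jones test}

Let $\varepsilon\sim N(0,1)$, and put
\[
f(x)=E\psi(x+\varepsilon),\qquad a_j=f^{(j)}(0)=E\{\psi(\varepsilon)\mathrm{He}_j(\varepsilon)\},
\]
where $\mathrm{He}_j$ is the $j$th Hermite polynomial. Consider the following assumption.
\begin{enumerate}
\item[(E2)] $|h(p)|\le C[1+|\log\{p(1-p)\}|]^C$, and each $a_j$ can be computed to within $\eta$ in time polynomial in $1/\eta$.
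\end{enumerate}
The second requirement asks only for one-dimensional numerical integration. The function $h$ need not be continuous.

\begin{theorem}\label{th3}
Assume (E2), and suppose that $\psi$ is not of the form $a+bz^2$. For some $c>0$, it is NP-hard under randomized reductions to distinguish
\begin{equation}\label{gap1}
Q(t)\ge\alpha\qquad\text{from}\qquad Q(t)\le\alpha\exp(-m^c)
\end{equation}
for $T_h$, given $(\R,t,\alpha)$ with $\log(1/\alpha)\le m^C$. This holds even for spiked correlation matrices with $\max_{i\ne j}|\rho_{ij}|\le m^{-c}$.
\end{theorem}

A tractable test solves (\ref{gap1}) with $\epsilon=1/5$. Theorems \ref{th2} and \ref{th3} therefore give a classification. Its hypothesis says that NP-complete problems have no randomized polynomial-time algorithm.

\begin{corollary}
Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Under (E2), $T_h$ is tractable if and only if $\psi(z)=a+bz^2$ for some constants $a$ and $b$.
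\end{corollary}

The Berk--Jones statistic is
\[
\mathrm{BJ}=\max_{k\le k_0}\Big\{k\log\frac{k/m}{p_{(k)}}+(m-k)\log\frac{1-k/m}{1-p_{(k)}}\Big\}\ind\{p_{(k)}<k/m\},
\]
with $k_0=m$ or $k_0=\lfloor m/2\rfloor$. Although BJ and HC are closely related as tests, their costs are very different.

\begin{theorem}\label{th4}
For BJ, problem (\ref{gap1}) with $\log(1/\alpha)\le m^C$ is NP-hard under randomized reductions, over possibly singular correlation matrices.
\end{theorem}

\subsection{Comparison with resampling and moment matching}

Stronger conclusions hold under one more assumption.
\begin{enumerate}
\item[(E3)] $\limsup_{z\to\infty}\psi(z)/z^2<\sup_{x>0}\{f(x)-f(0)\}/x^2$.
\end{enumerate}
Given (E2), it holds in two simple cases. If $h$ is nonconstant and $h(p)=o\{\log(1/p)\}$ as $p\to0$, the left side is zero and the right side is at least $a_2/2=\mathrm{cov}\{\psi(\varepsilon),\varepsilon^2\}/2>0$. If $h(p)=2b\log(1/p)+O(1)$ with $b>0$, then $\psi(z)=bz^2+2b\log z+O(1)$. In that case the left side is $b$, while $f(x)-bx^2\to\infty$. Hence the following six tests satisfy (E2) and (E3), where $p_0\in(0,1)$ is rational.

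1) Fisher: $h(p)=-2\log p$.

2) Pearson: $h(p)=\log(1-p)$.

3) Stouffer: $h(p)=\Phi^{-1}(1-p)$.

4) Edgington: $h(p)=-p$.

5) Wilkinson: $h(p)=\ind\{p\le p_0\}$.

6) Truncated product: $h(p)=-2\log p\cdot\ind\{p\le p_0\}$.

Gap-3SAT is the problem of distinguishing a satisfiable 3-CNF formula with $N$ clauses from one for which every assignment violates at least $\delta N$ clauses. It is NP-hard for some $\delta>0$ (Arora et al., 1998). The randomized Gap Exponential Time Hypothesis (Gap-ETH) asserts that, for some $\delta,c>0$, no randomized algorithm solves it in time $O(2^{cN})$ (Dinur, 2016; Manurangsi and Raghavendra, 2017; see Chalermsook et al., 2017, Conjecture 2.5).

\begin{theorem}\label{th5}
Assume (E2) and (E3), and fix $\rho_{\max}\in(0,1)$. There are $c>0$ and $C_0$ such that the problem of distinguishing
\begin{equation}\label{gap2}
Q(t)\ge\alpha\qquad\text{from}\qquad Q(t)\le\alpha^{1+c}
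\end{equation}
for $T_h$ has the following properties.

(i) It is NP-hard, even under (C) and with $\log(1/\alpha)=O(m)$.

(ii) Under Gap-ETH, no randomized algorithm solves it in time $\alpha^{-c}$ times a polynomial in the input length, even under (C).

(iii) Under Gap-ETH, for every sufficiently large constant $A$, no randomized algorithm solves it in time $O(m^{cA})$ for all $\R$ with entries of bounded length and all $\alpha\ge m^{-A}$.
\end{theorem}

Thus an algorithm may improve the exponent in the cost $\alpha^{-1}$ of resampling, but under Gap-ETH it cannot remove the power law. By (iii), this is not confined to levels that are exponentially small in $m$.

The last result uses no complexity assumption.

\begin{theorem}\label{th6}
Assume (E2) and (E3). There are $c>0$ and $t$ such that, for infinitely many $m$, there exist $\R$ and $\R'$ with the following properties. They satisfy (C) with fixed constants and have the same eigenvalues. Moreover,
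\[
E_{\R}T_h^j=E_{\R'}T_h^j\quad(1\le j\le cm),\qquad
P_{\R}(T_h>t)\ge e^{cm}P_{\R'}(T_h>t).
\]
\end{theorem}

Consequently, every approximation determined by the eigenvalues and a fixed number of null moments has unbounded relative error. This includes Brown's method.

\section{Discussion}

For two-sided normal $p$-values with known correlation, the CCT keeps its computational advantage when the Cauchy approximation is replaced by the exact null distribution. The reason is that a large CCT forces a very small individual $p$-value, and one very small $p$-value is nearly enough to make the CCT large. For a light-tailed sum, many statistics must be moderately large together. Finding the most likely way for this to happen is an eigenvalue problem when $\psi$ is quadratic, and under (E2) it encodes an NP-hard problem otherwise.

The lower bounds concern the worst case as $m$ grows, and we have not optimized their constants. They are compatible with accurate approximations for particular matrices or moderate levels. We have not classified transformations between (E1) and (E2), such as the lognormal one, or the generalized Berk--Jones test. The classification also changes for one-sided $p$-values, where Stouffer's statistic is exactly normal. Fisher's one-sided test remains hard over general correlation matrices: applied to $(Z,-Z)$, it is equivalent to $T_h$ with $h(p)=-\log\{p(2-p)\}$, which satisfies (E2) and (E3). The best exponent in Theorem \ref{th5}(ii) is an open question.

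\section*{Supplementary Materials: Technical Details}

We begin with five lemmas. The first two serve the upper bounds, and the other three serve the lower bounds. We write $|x|$ for the Euclidean norm and $\phi$ for the standard normal density.

\begin{lemma}\label{le1}
(i) For $z\ge0$, $\Lambda(z)=-\log p(z)$ satisfies $z\le\Lambda'(z)\le z+1$.

(ii) For $0<p<1$, $1/p-2/(1-p)\le\pi\cot(\pi p)\le1/p$.

(iii) For $|z|\ge2$, $u>0$ and all $i,j$, $P(1-p_j\le u\mid Z_i=z)\le4u$.
\end{lemma}

\begin{proof}
Part (i) is a standard bound on $\Lambda'=\phi/\bar\Phi$. For (ii),
\[
\frac1p-\pi\cot(\pi p)=\sum_{k\ge1}\Big(\frac1{k-p}-\frac1{k+p}\Big).
\]
The sum is nonnegative. Replacing $k+p$ by $k+2-p$ bounds it by $1/(1-p)+1/(2-p)$.

For (iii), the conditional law of $Z_j$ is $N(\rho_{ij}z,1-\rho_{ij}^2)$. If $\rho_{ij}^2\le1/2$, its density is at most one. Otherwise its mean is at distance more than one from $[-0.4,0.4]$, so its density on that interval is at most $\sup_\sigma\sigma^{-1}\phi(1/\sigma)<1$. Also $1-p(x)\ge0.7\min(|x|,0.4)$. For $u<1/4$ the event therefore forces $|Z_j|\le u/0.7<0.4$, and the bound follows. For $u\ge1/4$ it is trivial.
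\end{proof}

\begin{lemma}\label{le2}
There is an absolute $c>0$ such that, for all $\R$, all weights and all $t\ge0$,
\[
P(\CCT>t)\ge c\,\ell^{-1/2}(t+\ell^{5/2})^{-1}.
\]
\end{lemma}

\begin{proof}
Let $I=\{i:\omega_i\ge1/(2m)\}$, so that $\sum_{i\in I}\omega_i\ge1/2$. Put
\[
S_I=\sum_{i\in I}\frac{\omega_i}{p_i},\qquad D=2\sum_{j=1}^m\frac{\omega_j}{1-p_j},\qquad y=2\pi t+C_1\ell^{5/2},
\]
where $C_1$ is a large absolute constant. By Lemma \ref{le1}(ii), the event $E_1=\{S_I>y,\ D\le y/2\}$ implies $\CCT>t$.

\emph{Step 1.} We control $D$. Truncate each $1/(1-p_j)$ at $my$. Lemma \ref{le1}(iii) and Markov's inequality give
\[
\beta:=\sup_{i,\,z\ge2}P(D>y/2\mid Z_i=z)\le\frac4y+\frac4y\{1+4\log(my)\}\le c_1\ell^{-3/2},
\]
where $c_1\to0$ as $C_1\to\infty$.

Define $0<z_0<z_1$ by $p(z_0)=1/y$ and $p(z_1)=1/(4my)$. Then $z_0\ge2$ and $\Lambda(z_1)-\Lambda(z_0)=\log(4m)\le\ell$. By Lemma \ref{le1}(i), $z_1^2\le z_0^2+2\ell$.

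For $i\in I$, write $Z=Z_ir_i+\xi_i$, where $r_i$ is the $i$th column of $\R$ and $\xi_i$ is independent of $Z_i$. Let $G_i$ be the event that $S_I(zr_i+\xi_i)\le y$ for some $z\ge z_0$.

\emph{Step 2.} Suppose that $P(G_i)\le1/2$ for some $i\in I$. Then $P(E_1\mid Z_i=z)\ge1/2-\beta\ge1/4$ for all $z\ge z_0$. Hence $P(E_1)\ge1/(8y)$, which suffices.

\emph{Step 3.} Suppose that $P(G_i)>1/2$ for every $i\in I$. For $z\ge z_1$, the $i$th term alone gives $S_I(zr_i+\xi_i)\ge2y$. On $G_i$ there is therefore an interval $(z',z'')\subseteq[z_0,z_1]$ along which $S_I$ passes from $y$ to $2y$ while staying between them.

On this interval, each $j\in I$ has $p_j\ge1/(4my)$, so $|Z_j|\le z_1$. Thus $\log S_I$ is $(z_1+1)$-Lipschitz in $z$ there, and
\[
\Lambda(z'')-\Lambda(z')\ge z_0(z''-z')\ge\frac{z_0\log2}{z_1+1}\ge c_2\ell^{-1/2},
\]
where $c_2$ does not depend on $C_1$. Let $E_2=E_1\cap\{S_I<2y\}$. Since $\phi(z)/p(z)=\Lambda'(z)/2$, for large $C_1$ we obtain
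\[
E\frac{\ind_{E_2}}{p_i}\ge\frac12\int_{z_0}^{z_1}P(E_2\mid Z_i=z)\,d\Lambda(z)
\ge\frac12\Big(\frac{c_2}{2\sqrt\ell}-\beta\ell\Big)\ge\frac{c_2}{8\sqrt\ell}.
\]
Multiplying by $\omega_i$ and summing over $I$ gives $2yP(E_2)\ge E(S_I\ind_{E_2})\ge c_2/(16\sqrt\ell)$.
\end{proof}

The next lemma uses the theorem of Motzkin and Straus (1965). For a graph with clique number $\kappa$, it states that the maximum of $\sum_{\text{edges }\{i,j\}}u_iu_j$ over probability vectors $u$ is $(1-1/\kappa)/2$. The use of edge variables to move this problem to the sphere is due to Nesterov (2003).

Fix an even $d\ge4$ and a graph with at least one edge. Let $x=(y,z,w)\in\mathbb R^n$ have a coordinate $y_i$ for each vertex, a coordinate $z_e$ for each edge, and $d-3$ further coordinates. Put
\[
H(x)=w_1\cdots w_{d-3}\sum_{e=\{i,j\}}y_iy_jz_e,\qquad M_k=\sqrt2\,d^{-d/2}\sqrt{1-1/k}.
\]
Note that $M_k<1$ and $M_k-M_{k-1}\ge cn^{-2}$ for $2\le k\le n$.

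\begin{lemma}\label{le3}
(i) On the unit sphere, $\max H=\max|H|=M_\kappa$. On the unit ball, $|\nabla H|^2\le d$.

(ii) For $\sigma\in\{-1,1\}$, let $v$ have density $1+\sigma H$ with respect to the uniform law on the unit sphere. In randomized time polynomial in $m\ge n$, one can produce rational unit vectors $v_1,\dots,v_m$ such that, with probability at least $0.99$,
\begin{equation}\label{vc}
\sup_{|x|=1,\ \theta\ge0}\Big|\frac{\#\{i:|\ip{v_i}x|\ge\theta\}}m-P(|\ip vx|\ge\theta)\Big|\le C\sqrt{n/m}.
\end{equation}
\end{lemma}

\begin{proof}
(i) Fix $|y|$, $|z|$ and the $|w_l|$. By the Cauchy--Schwarz inequality and the Motzkin--Straus theorem, the maximum of $H$ is
\[
\{(1-1/\kappa)/2\}^{1/2}|y|^2|z|\prod_l|w_l|.
\]
This is largest at $|y|^2=2/d$ and $|z|^2=w_l^2=1/d$. Changing the sign of $z$ changes the sign of $H$. On the unit ball, the squared gradients in $y$, $z$ and $w$ are at most $2$, $1$ and $d-3$.

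(ii) Draw $m$ independent copies of $v$ by rejection sampling. The sets $\{v:|\ip vx|\ge\theta\}$ are unions of two half-spaces, so they form a class of VC dimension $O(n)$. The expected supremum in (\ref{vc}) is thus $O(\sqrt{n/m})$ (Vershynin, 2018, Theorem 8.3.23), and Markov's inequality applies.

By stereographic projection, replace each copy by a rational unit vector within distance $1/m$. Only polynomially many random bits are needed, apart from an event of negligible probability. The density of $\ip vx$ is $O(\sqrt n)$, so the rounding adds $O(\sqrt n/m)$ to the supremum.
\end{proof}

\begin{lemma}\label{le4}
Let $g\sim N_n(0,I)$, let $L\ge2$, and let $\mathcal A$ be an event.

(i) If $P(\mathcal A\mid g)\ge1/2$ whenever $g$ is within $2\sqrt n$ of a given point of norm $L$, then $P(\mathcal A)\ge e^{-L^2/2}/4$.

(ii) If $P(\mathcal A\mid g)\le e^{-L^2}$ whenever $|g|\le L+2\sqrt n$, then $P(\mathcal A)\le2e^{-L}e^{-L^2/2}$.
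\end{lemma}

\begin{proof}
By symmetry, shifting a centered ball by a vector of norm $L$ multiplies its probability by at least $e^{-L^2/2}$. Since $P(|g|\le2\sqrt n)\ge3/4$, this gives (i). For (ii), use $P(|g|>\sqrt n+u)\le e^{-u^2/2}$ with $u=L+\sqrt n$.
\end{proof}

For an integer $\lambda$, a \emph{$\lambda$-system} on $n$ variables is a list of constraints. Each constraint $e$ consists of a set $S_e$ of at most seven variables and a rational orthonormal basis $B_e$ of $\mathbb R^{S_e}\subseteq\mathbb R^n$. A vector $y\in\{-1,1\}^n$ satisfies $e$ if $|\ip vy|=1$ for all $v\in B_e$. We require that each variable lies in fewer than $\lambda$ constraints. We also require that, if $y$ violates $e$, then $\big||\ip vy|-1\big|\ge1/15$ for some $v\in B_e$.

List the vectors of all the $B_e$. Add $\lambda-d_j\ge1$ copies of the $j$th coordinate vector, where $d_j$ is the number of constraints containing variable $j$. This gives unit vectors $v_1,\dots,v_{\lambda n}$ with $\sum_iv_iv_i^\top=\lambda I$. Define $m=\lambda nK$ statistics
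\begin{equation}\label{model}
Z_{il}=\sqrt s\,\ip{v_i}g+\sqrt{1-s}\,\varepsilon_{il},\qquad i\le\lambda n,\quad l\le K,
\end{equation}
where $g\sim N_n(0,I)$ and the $\varepsilon_{il}$ are independent standard normal variables. The correlations are at most $s$ in absolute value. The eigenvalues of the correlation matrix are $1-s+s\lambda K$, with multiplicity $n$, and $1-s$.

\begin{lemma}\label{le5}
Assume (E2) and (E3), and fix $\lambda$, $\delta>0$ and $\rho_{\max}\in(0,1)$. There are $c>0$, $K_0$, $n_0$ and rational numbers $t$, $s\in(0,\rho_{\max})$ and $a\in(0,1)$ with the following property. For every $\lambda$-system with $n\ge n_0$ and every $K\ge K_0$, the statistic $T_h$ in model (\ref{model}) satisfies:

(i) $Q(t)\ge a^n$ if some $y$ satisfies every constraint;

(ii) $Q(t)\le a^{(1+c)n}$ if every $y$ violates at least $\delta n$ constraints.
\end{lemma}

\begin{proof}
\emph{Step 1.} We find a parabola that touches $f$ at only two points. Take $b$ strictly between the two sides of (E3). Then $\psi(z)\le C+b'z^2$ for some $0<b'<b$. Hence $f(x)-bx^2$ tends to $-\infty$, and it attains a maximum larger than $f(0)$.

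This maximum is a convex function of $b$, and each maximizer $x$ gives the subgradient $-x^2$. Choose $b$ at a point of differentiability. The maximizers are then $\pm x_0$ for a single $x_0>0$. Call a real number $x$ \emph{bad} if $\big||x|/x_0-1\big|\ge1/60$. For some $\zeta>0$,
\[
f(x)\le f(x_0)+b(x^2-x_0^2)-\zeta\ind\{x\text{ is bad}\}.
\]
Put $\gamma=\delta/\lambda^2$ and $\eta=\zeta\gamma/4$. Choose a rational $t\in(f(x_0)-\eta,f(x_0))$.

\emph{Step 2.} Let $F(x)=\theta^{-1}\log E\exp\{\theta\psi(x+\sqrt{1-s}\,\varepsilon)\}$. For all sufficiently small $\theta,s>0$, we claim that
\begin{equation}\label{mgf}
F(x)\le f(x_0)+b(x^2-x_0^2)-\zeta\ind\{x\text{ is bad}\}+\eta\qquad(x\in\mathbb R).
\end{equation}
The quadratic bound on $\psi$ gives $F(x)\le C+b'x^2/(1-2\theta b')$. This proves (\ref{mgf}) outside a fixed bounded interval. On that interval, (E2) and the inequality $e^u\le1+u+u^2e^{\max(u,0)}$ give $F(x)\le f(x)+O(\theta+s)$, which proves the claim.

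\emph{Step 3.} We bound $Q(t)$ in case (ii). Given $g$, put $x=\sqrt s\,g/x_0$ and let $y\in\{-1,1\}^n$ be its sign vector. Suppose that $y$ violates $e$. Either $\big||x_j|-1\big|\ge1/60$ for some $j\in S_e$, or some $v\in B_e$ has
\[
\big||\ip vx|-1\big|\ge1/15-\sqrt7/60>1/60.
\]
Each $v_i$ is counted for at most $\lambda$ constraints. So at least $\delta n/\lambda=\gamma\lambda n$ of the numbers $\sqrt s\ip{v_i}g$ are bad, whatever $g$ is.

Take $\theta=(1-\tau)/(2K\lambda bs)$ with $0<\tau<1$. Conditioning on $g$ and using (\ref{mgf}),
\begin{align*}
Q(t)\le Ee^{\theta m(T_h-t)}
&\le E\exp\big[\theta K\lambda\{bs|g|^2-n(bx_0^2+\zeta\gamma/2)\}\big]\\
&=\tau^{-n/2}\exp\Big\{-\frac{(1-\tau)n}{2s}\Big(x_0^2+\frac{\zeta\gamma}{2b}\Big)\Big\}.
\end{align*}
First choose $\tau$ and $c\in(0,1)$ with $(1-\tau)\{x_0^2+\zeta\gamma/(2b)\}\ge(1+4c)x_0^2$. Next choose a rational $s<\rho_{\max}$, small enough for Step 2, with $\log(1/\tau)\le cx_0^2/s$. Finally, choose $K_0$ so that $\theta$ is small enough for Step 2 whenever $K\ge K_0$. With $J=x_0^2/(2s)$, we obtain $Q(t)\le e^{-(1+3c)Jn}$.

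\emph{Step 4.} In case (i), shift the mean of $g$ to $x_0y/\sqrt s$, which has squared norm $2Jn$. Each $Z_{il}$ is then $N(\pm x_0,1)$, so $T_h$ has mean $f(x_0)>t$. Two statistics are independent unless their vectors $v_i$ have intersecting supports. Hence $T_h$ has variance $O(1/n)$, uniformly in $K$.

For large $n$, the shifted probability of $\{T_h>t\}$ is therefore at least $1/2$. By the Neyman--Pearson lemma,
\[
Q(t)\ge\bar\Phi(\sqrt{2Jn})\ge e^{-(1+c/2)Jn}.
\]
Choose a rational $a$ between $e^{-(1+c)J}$ and $e^{-(1+c/2)J}$. Since $(1+c)^2\le1+3c$, both assertions follow.
\end{proof}

We now prove the theorems in order.

\begin{proof}[Proof of Theorem \ref{th1}]
If $t\le\ell$, then $W\le1$, and Lemma \ref{le2} gives $Q(t)\ge Q(\ell)\ge c\ell^{-3}$.

Let $t>\ell$. Step 3) of the sampler draws from the null law given $Z_i=z$. The sampled vector therefore has density $\sum_jk_j(p_j)/\sum_jb_j$ with respect to the null law. Also $\sum_jb_j\le\ell$.

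On $\{\CCT>t\}$, Lemma \ref{le1}(ii) gives $\sum_j\omega_j/p_j>\pi t$. If one term exceeds $\pi t$, the corresponding $k_j(p_j)$ equals $\pi t$. Otherwise $\sum_jk_j(p_j)$ omits only the terms with $p_j>2/(\pi t)$, and these sum to at most $\pi t/2$. In both cases $\sum_jk_j(p_j)\ge\pi t/2$.

Thus $W$ is unbiased and $W\le\ell/t$. By Lemma \ref{le2},
\[
W/Q(t)\le C\ell^{3/2}(1+\ell^{5/2}/t),
\]
which gives both bounds. The last assertion follows from the multiplicative Chernoff inequality for bounded variables.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
(i) Suppose that $T>t$ implies $\min_ip_i\le u$ almost surely, where $u\le1$. Choose $i$ uniformly, and draw $Z$ given $p_i\le u$. Then
\[
W=mu\,\ind\{T>t\}/\#\{j:p_j\le u\}
\]
is unbiased and at most $mu$. For $t\ge1$ we find such a $u$ with $Q(t)\ge cm^{-C}u$. The same bounds give $Q(1)\ge cm^{-C}$, so ordinary sampling covers $t<1$.

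For the MINP, take $u=p(t)$, so that $Q(t)\ge u$.

For HC and GHC, we have $mu(1-u)\le\sigma^2(u)\le m^2u$. The lower bound holds because the events $\{p_i\le u\}$ are nonnegatively correlated (\v Sid\'ak, 1967). Hence $T>t$ implies $p_{(1)}\le\min(1,m/t^2)$. Conversely, $p_{(1)}\le(2mt)^{-2}$ implies $T\ge3t/2$, so $Q(t)\ge(2mt)^{-2}$.

Under (E1), take $u=\bar F(t)$. By Lemma \ref{le1}(iii), there is $1\le b\le Cm^C$ such that
\[
P\{\min_jh(p_j)\ge-b\mid Z_1=z\}\ge1/2\qquad(|z|\ge2).
\]
On this event, $h(p_1)>m(t+b)$ implies $T_h>t$. Iterating the doubling inequality in (E1) gives
\[
Q(t)\ge\tfrac12\min\big[p(2),\bar F\{m(1+b)t\}\big]\ge cm^{-C}\bar F(t).
\]

(ii) It suffices to treat $T=\sum_j\lambda_j\xi_j^2$ and $t>0$, where the $\lambda_j$ are the eigenvalues of $\R$ and $\xi\sim N_m(0,I)$. Choose an integer $B=O[m+\log\{1/(\alpha\epsilon)\}]$ with $P(|\xi|^2>B)\le\alpha\epsilon/4$, and let $\eta=\epsilon/(8B)$.

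Approximate each $\lambda_j$ from above to within $\eta t/B$, and then round each summand up to a multiple of $\eta t/m$. The resulting sum satisfies $T'\ge T$, and $T'\le T+2\eta t$ when $|\xi|^2\le B$. The density of $\xi/\sqrt{1-2\eta}$ at $x$ is at most $e^{\eta|x|^2}$ times that of $\xi$. Therefore
\[
Q(t)\le P(T'>t)\le e^{2\eta B}Q(t)+\alpha\epsilon/4\le(1+\epsilon/2)Q(t)+\alpha\epsilon/4.
\]
We can compute $P(T'\le t)$ to within $\alpha\epsilon/4$ by $m$ convolutions on $O(m/\eta)$ grid points, using polynomially many digits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
We reduce from the NP-complete problem of deciding whether a graph has clique number $\kappa\ge k$. We may assume that $3\le k\le n$ and, by adding isolated vertices, that $n$ is large.

\emph{Step 1.} We construct the matrix. The odd $a_j$ vanish. Since $\psi$ is nonconstant and nondecreasing in $|z|$, we have $a_2>0$. By completeness of the Hermite polynomials, there is a smallest even $d\ge4$ with $a_d\ne0$. Gaussian convolution is smooth in the mean and the variance, so for $|y|\le1$ and $0\le s\le1/2$,
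\begin{equation}\label{taylor}
E\psi(y+\sqrt{1-s}\,\varepsilon)=a_0+\frac{a_2}2y^2+\frac{a_d}{d!}y^d+O(y^{d+2}+s).
\end{equation}
For a large integer constant $C_2$, put
\[
r=n^{-d},\qquad\eta=r^{d+2},\qquad s=(\eta/n)^2,\qquad L=r/\sqrt s,\qquad m=L^{C_2}.
\]
Apply Lemma \ref{le3} with this $d$ and $\sigma=\mathrm{sign}(a_d)$, and suppose that (\ref{vc}) holds. Let
\[
Z_i=\sqrt s\,\ip{v_i}g+\sqrt{1-s}\,\varepsilon_i,\qquad i\le m,
\]
with independent standard normal $g\in\mathbb R^n$ and $\varepsilon_i$. The correlation matrix is rational and has at most $n$ spikes. Its off-diagonal entries are at most $s\le m^{-c}$ in absolute value.

\emph{Step 2.} We approximate $T_h$ given $g$. Under the uniform law on the sphere, sign symmetry gives
\[
E\{H(v)\ip vx^2\}=0,\qquad E\{H(v)\ip vx^d\}=\frac{d!\,H(x)}{n(n+2)\cdots(n+2d-2)}.
\]
For $j=2$ and $j=d$, integrating (\ref{vc}) against $j\theta^{j-1}$ on $[0,1]$ shows that $m^{-1}\sum_i\ip{v_i}x^j$ is within $O(\eta)$ of its expectation under the density $1+\sigma H$, uniformly in $|x|\le1$. With $x=\sqrt s\,g$ and $|x|\le2r$, (\ref{taylor}) now yields
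\begin{equation}\label{mean}
E(T_h\mid g)=a_0+\frac{a_2}{2n}|x|^2+B|x|^d+DH(x)+O(\eta).
\end{equation}
Here $B$ is $a_d/d!$ times the $d$th moment of one coordinate of a uniform unit vector, so $B=O(1/n)$. Also $D=|a_d|/\{n(n+2)\cdots(n+2d-2)\}$, which is of order $n^{-d}$.

By (E2), $|\psi(z)|\le C(1+|z|+|\log|z||)^C$. For $|x|\le2r$ and $q\ge2$, the conditional $L^q$ norm of $\psi(Z_i)$ is therefore at most $Cq^C$. The $Z_i$ are conditionally independent. By the Marcinkiewicz--Zygmund inequality, the conditional $L^q$ norm of $T_h-E(T_h\mid g)$ is at most $Cq^C/\sqrt m$. Take $q=L^2$. Since $1/\eta\le L^2$, Markov's inequality gives, for large $C_2$,
\begin{equation}\label{conc}
P\{|T_h-E(T_h\mid g)|>\eta\mid g\}\le e^{-L^2}.
\end{equation}

\emph{Step 3.} We separate the two cases. Using (E2), compute a rational $t$ within $\eta$ of
\[
a_0+\frac{a_2}{2n}r^2+Br^d+Dr^d\,\frac{M_k+M_{k-1}}2.
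\]
Let $\Delta=Dr^d(M_k-M_{k-1})/2$. Then $\Delta/\eta\ge cn^{d-2}\to\infty$. Note also that $2\sqrt{ns}\le\eta$.

If $\kappa\ge k$, take a unit vector $x^*$ with $H(x^*)\ge M_k$. Whenever $|g-Lx^*|\le2\sqrt n$, we have $|x-rx^*|\le\eta$. Then (\ref{mean}) is at least $t+\Delta-O(\eta)$.

If $\kappa<k$, then $H(x)\le M_{k-1}|x|^d$. The function $a_2u^2/(2n)+(B+DM_{k-1})u^d$ increases on $[0,2r]$. Whenever $|g|\le L+2\sqrt n$, we have $|x|\le r+\eta$. Then (\ref{mean}) is at most $t-\Delta+O(\eta)$.

Choose $\alpha$ to be a power of two between $e^{-L^2/2}/16$ and $e^{-L^2/2}/4$. By (\ref{conc}) and Lemma \ref{le4}, $Q(t)\ge\alpha$ in the first case and $Q(t)\le32e^{-L}\alpha$ in the second. Since $L=m^{1/C_2}$ and $m$ is polynomial in $n$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
We reduce from the same problem. Apply Lemma \ref{le3} with $d=4$, $\sigma=-1$ and $m=n^{13}$, and suppose that (\ref{vc}) holds. Let $Z_i=\ip{v_i}g$, so that $\R$ is the Gram matrix of the $v_i$.

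\emph{Step 1.} We simplify BJ. Let $y_j(x)$ be the $j$th largest of the $|\ip{v_i}x|$, and put $V(x)=\max_{j\le k_0}(j/m)y_j(x)^2$. Then $\sqrt V$ is homogeneous of degree one and $1$-Lipschitz.

Since $u\log(1/u)$ is bounded on $(0,1)$, the $j$th term of $\mathrm{BJ}/m$ differs from $(j/m)\log(1/p_{(j)})$ by at most a constant, whether or not $p_{(j)}<j/m$. Lemma \ref{le1}(i) gives $z^2/2\le\Lambda(z)\le z^2/2+z$. Hence
\begin{equation}\label{bj}
|\mathrm{BJ}/m-V(g)/2|\le C+|g|.
\end{equation}

\emph{Step 2.} We express $V$ through $H$. Let $Y$ be one coordinate of a uniform unit vector, with density $q_n(y)\propto(1-y^2)^{(n-3)/2}$. Let $G(\theta)=P(|Y|\ge\theta)$.

The polynomial $H$ is multilinear, hence harmonic. For a unit vector $x$ and a bounded function $\chi$, the Funk--Hecke formula says that the uniform average of $H(v)\chi(\ip vx)$ is $H(x)E\{P_4(Y)\chi(Y)\}$, where
\[
P_4(y)=\frac{(n+2)(n+4)y^4-6(n+2)y^2+3}{n^2-1}.
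\]
Under the density $1-H$, it follows that $P(|\ip vx|\ge\theta)=G(\theta)+H(x)J(\theta)$, with
\[
J(\theta)=-2\int_\theta^1P_4q_n=\frac{2q_n(\theta)\,\theta(1-\theta^2)\{3-(n+4)\theta^2\}}{n^2-1}.
\]
The last identity is checked by differentiation. For $|a|\le1$, define
\[
\Psi(a)=\max_{0\le\theta\le1}\theta^2\{G(\theta)+aJ(\theta)\}.
\]
Put $\theta=u/\sqrt n$. As $n\to\infty$, $u^2G(\theta)\to2u^2\bar\Phi(u)$ uniformly, because the convergence is locally uniform and $u^2G(\theta)\le3/u^2$. Moreover, $n^2J(\theta)\to2u(3-u^2)\phi(u)$ locally uniformly, and $n^2u^2|J(\theta)|$ is uniformly bounded.

A maximizer of $u^2\bar\Phi(u)$ satisfies $2\bar\Phi(u)=u\phi(u)$. The inequalities $u\phi(u)/(1+u^2)<\bar\Phi(u)<\phi(u)/u$ then force $1<u<\sqrt2$. For large $n$, every maximizer in $\Psi(a)$ thus lies in $[n^{-1/2},(2/n)^{1/2}]$. On this interval $J\ge cn^{-2}$ and $0.1\le G+aJ\le0.4$. Consequently,
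\[
\Psi(a')-\Psi(a)\ge cn^{-3}(a'-a)\qquad(-1\le a<a'\le1).
\]
By (\ref{vc}), $V(x)\le\Psi\{H(x)\}+O(n^{-6})$ on the unit sphere. For the reverse bound, let $j$ count the $|\ip{v_i}x|$ that are at least the maximizing $\theta$. Then $1\le j\le\lfloor m/2\rfloor$ and $y_j(x)\ge\theta$. Thus $V(x)=\Psi\{H(x)\}+O(n^{-6})$ for either choice of $k_0$.

\emph{Step 3.} By one-dimensional quadrature and a grid search, compute a rational $w$ within $n^{-6}$ of $\{\Psi(M_k)+\Psi(M_{k-1})\}/2$. The maximum of $V$ on the sphere is at least $w+cn^{-5}$ if $\kappa\ge k$, and at most $w-cn^{-5}$ otherwise.

Let $L=m$ and $t=mL^2w/2$. For $|g|\le L+2\sqrt n$, the error in (\ref{bj}) and the effect on $V$ of moving $g$ by $2\sqrt n$ are both $O(L\sqrt n)=o(L^2n^{-5})$. If $\kappa\ge k$, then $\mathrm{BJ}>t$ throughout a ball of radius $2\sqrt n$ whose center has norm $L$. If $\kappa<k$, then $\mathrm{BJ}<t$ whenever $|g|\le L+2\sqrt n$. Lemma \ref{le4} completes the proof as before.
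\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
We turn a Gap-3SAT formula with $N$ clauses into a $\lambda$-system.

\emph{Step 1.} Encode the variables by signs. Add a reference variable $y_0$, and regard a literal as true when it equals $y_0$. For a clause with literals $l_1,l_2,l_3$, introduce three new sign variables and the equation
\[
l_1+l_2+l_3-y_0+w_1+3w_2+4w_3=0.
\]
The last three terms can sum to $0,\pm2,\pm6$ or $\pm8$. The first four sum to $0$ or $\pm2$ if the clause is true, and to $\pm4$ if it is false. So the equation can be solved in $(w_1,w_2,w_3)$ exactly when the clause is true.

Next apply the degree reduction of Papadimitriou and Yannakakis (1991). Give each occurrence of an original variable, and of $y_0$, its own copy. Join the copies of each variable by a bounded-degree expander, in which every set $S$ of at most half the vertices has at least $|S|$ outgoing edges. For each edge $\{y,y'\}$, add the equation $y+y'+2w=0$ with a new sign variable $w$. It can be solved exactly when $y=y'$.

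There are now $n$ variables with $N\le n\le CN$, each in a bounded number of equations. A satisfiable formula gives a solution. Conversely, decode any assignment by majority among the copies. Each minority copy affects one clause, and there are at least as many violated edge equations as minority copies. In the unsatisfiable case of Gap-3SAT, at least $\delta N$ equations therefore fail.

\emph{Step 2.} For an equation with coefficient vector $u$ on its support $S_e$, let $B_e$ be the rows of the reflection $I-2uu^\top/|u|^2$. The reflection maps $y\in\{-1,1\}^{S_e}$ to $y-\tau u$, where $\tau=2\ip uy/|u|^2$.

If $\ip uy=0$, the image is a sign vector. If $\tau\ne0$, every coordinate changes, so the image can be a sign vector only if $|\tau u_j|=2$ for all $j$. This is impossible, because the $|u_j|$ are not all equal. Finally, $|u|^2$ is $30$ or $6$, so the coordinates of the image are multiples of $1/15$. We thus have a $\lambda$-system, with $\lambda$ an absolute constant, whose constraints are equivalent to the equations.

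\emph{Step 3.} Apply Lemma \ref{le5} with $K=K_0$ and $\alpha=a^n$. The matrix satisfies (C) and has entries of bounded length. Both $m$ and $\log(1/\alpha)$ are of order $N$. This proves (i). An algorithm as in (ii) would solve Gap-3SAT in time $2^{CcN}N^{O(1)}$, which contradicts Gap-ETH for small $c$.

For (iii), take $K=\max(K_0,\lceil\alpha^{-1/A}\rceil)$. Then $\alpha\ge m^{-A}$ and $m\le Cn\alpha^{-1/A}$. Writing the matrix and running the algorithm take time $N^{O(1)}(\alpha^{-2/A}+\alpha^{-c})$. This contradicts Gap-ETH for large $A$ and small $c$.
\end{proof}

The final proof uses parity equations that are locally solvable but globally far from solvable. This device is familiar from proof complexity (Grigoriev, 2001).

\begin{proof}[Proof of Theorem \ref{th6}]
By Gallager (1963, Chapter 2), there is $c_3>0$ with the following property. For infinitely many $n$, some $n\times2n$ binary matrix has four ones in each column and eight in each row, and every set of at most $c_3n$ of its columns is linearly independent modulo two. Let $S_e$ be the support of column $e$.

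For $\beta\in\{-1,1\}^{2n}$, consider the vectors in $\{-1/2,1/2\}^{S_e}$ whose signs have product $-\beta_e$. Choosing one from each opposite pair gives an orthonormal basis $B_e$. For $v\in B_e$ and a sign vector $y$, $|\ip vy|$ equals $1$ if $\prod_{j\in S_e}y_j=\beta_e$, and it equals $0$ or $2$ otherwise. This defines a $9$-system.

For $\beta=(1,\dots,1)$ the system is satisfiable. On the other hand, the vector $(\prod_{j\in S_e}y_j)_e$ takes at most $2^n$ values. A Hamming ball of radius $n/5$ in $\{-1,1\}^{2n}$ has fewer than $2^n$ points. Hence, for some $\beta'$, every $y$ violates at least $n/5$ constraints.

Let $\R$ and $\R'$ be the matrices of model (\ref{model}) for these two systems, with $K=K_0$. They satisfy (C) and have the same eigenvalues. By Lemma \ref{le5}, the two tail probabilities differ by a factor of at least $a^{-cn}$, and $m=9K_0n$.

It remains to compare the moments. Write $T_h$ as a sum of blocks, one for each basis $B_e$ and one for each coordinate vector. Expand $T_h^j$, where $j\le c_3n$. Each product in the expansion involves at most $j$ constraints. By linear independence, some sign vector $y$ satisfies all of these with right side $\beta'$.

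Multiplying coordinates by $y$ preserves the law of $g$. It maps each of the bases involved for $\beta'$ onto the corresponding basis for $(1,\dots,1)$, up to order and signs. It also fixes the coordinate vectors up to sign. Since $\psi$ is even and the noise variables are independent, identically distributed and symmetric, the product has the same expectation in both models. Summing over the products gives $E_{\R}T_h^j=E_{\R'}T_h^j$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 501--555.

Asmussen, S., Blanchet, J., Juneja, S. and Rojas-Nandayapa, L. (2011). Efficient simulation of tail probabilities of sums of correlated lognormals. \emph{Ann. Oper. Res.} 189, 5--23.

Barak, B., Brand\~ao, F., Harrow, A., Kelner, J., Steurer, D. and Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. \emph{Proc. STOC}.

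Barnett, I., Mukherjee, R. and Lin, X. (2017). The generalized higher criticism for testing SNP-set effects in genetic association studies. \emph{J. Am. Stat. Assoc.} 112, 64--76.

Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. \emph{Z. Wahrsch. Verw. Gebiete} 47, 47--59.

Bri\"et, J., Regev, O. and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. \emph{Theory Comput.} 13.

Brown, M. B. (1975). A method for combining non-independent, one-sided tests of significance. \emph{Biometrics} 31, 987--992.

Chakraborty, P., Guo, F. R., Shedden, K. and Stoev, S. (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.

Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D. and Trevisan, L. (2017). From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. arXiv:1708.04218.

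Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.

Gallager, R. G. (1963). \emph{Low-Density Parity-Check Codes}. MIT Press.

Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.} 259, 613--622.

Gui, L., Jiang, Y. and Wang, J. (2023). Aggregating dependent signals with heavy-tailed combination tests. arXiv:2310.20460.

Imhof, J. P. (1961). Computing the distribution of quadratic forms in normal variables. \emph{Biometrika} 48, 419--426.

Karp, R. M. and Luby, M. (1983). Monte-Carlo algorithms for enumeration and reliability problems. \emph{Proc. FOCS}.

Kost, J. T. and McDermott, M. P. (2002). Combining dependent $p$-values. \emph{Statist. Probab. Lett.} 60, 183--190.

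Liu, J. and Xu, G. (2014). On the conditional distributions and the efficient simulations of exponential integrals of Gaussian random fields. \emph{Ann. Appl. Probab.} 24. arXiv:1204.5546.

Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. \emph{J. Am. Stat. Assoc.} 115, 393--402.

Long, M., Li, Z., Zhang, W. and Li, Q. (2023). The Cauchy combination test under arbitrary dependence structures. \emph{Am. Stat.} 77. arXiv:2107.06040.

Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. \emph{Proc. ICALP}.

Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 533--540.

Nesterov, Y. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper.

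Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

Owen, A. B., Maximov, Y. and Chertkov, M. (2019). Importance sampling the union of rare events with an application to power systems analysis. \emph{Electron. J. Stat.} 13. arXiv:1710.06965.

Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.} 43, 425--440.

\v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Am. Stat. Assoc.} 62, 626--633.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Zhang, H. and Wu, Z. (2020). Accurate $p$-value calculation for generalized Fisher's combination tests under dependence. arXiv:2003.01286.

\endgroup
\end{document}
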